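# TIME CONDITIONING AND BLOCK REUSE AT THE LIPSCHITZ THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-conditioned flow may use a different velocity field at every instant. We ask how many fields its endpoint requires, in fixed dimension, with no added state coordinates and with bounded speed and Lipschitz constant. If the teacher has a Hölder Jacobian, one field, modulated by a scalar gate and a shift along one axis, reproduces the endpoint exactly on the input cube. The gate and shift signals depend only on the teacher class. Three blocks on a fixed schedule then give error $O(1/M)$ with $M$ Euler calls. For Lipschitz teachers we prove an obstruction that covers every schedule: $k$ blocks of any size have worst-case error at least $ck^{-p}$ once $M\ge k/c$, even if only output distributions are compared. Here $c,p$ depend on the dimension and the stability bound. Moreover, some near-identity $C^1$ map has an output distribution that no finite-dimensional space of Lipschitz fields generates. For near-identity maps, the change occurs between the Jacobian moduli of continuity $(\log 1/r)^{-33}$ and $(\log 1/r)^{-1/20}$.

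## 1 INTRODUCTION

Dividing a residual layer into many small updates leaves its transformation unchanged, but the small updates need not resemble one another. A flow with unrestricted time conditioning can supply a new rule at each call. A looped network must reuse a few rules. A gated network lies between them, since time only rescales fixed fields.

The simplest gated model we consider is
$$\dot x=\alpha(t)\,v(x)+\beta(t)\,e_1. \tag{1}$$
Here $v$ does not receive the time, $e_1$ is the first coordinate vector, and $\alpha,\beta$ are scalars. This is a minimal form of scale-and-shift conditioning (Perez et al., 2018).

Anonymous (2027) separates the information in a residual process from the resolution at which it is executed. For spatial regularity $s\in\{1,2\}$, that paper determines the description length of the process up to logarithms and attains it with one time-conditioned network. Its clock selects among an increasing number of stored maps as the accuracy improves. Description length does not tell us whether this variety is necessary, since time-independent fields already attain the endpoint information lower bound.

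**What should be held fixed?** An extra state coordinate can store the time, which makes every flow autonomous. We therefore keep the state space unchanged. We also keep the bounds on speed and cumulative Lipschitz constant that make subdivision stable. The size of each block is unrestricted.

The question is then: *when a transformation is executed by many small stable updates, how many different rules must those updates use?*

**What is proved here.** Slightly more than one spatial derivative makes (1) sufficient. A single pair of signals $(\alpha,\beta)$ serves every teacher of a given regularity $s>1$, and only $v$ depends on the teacher. Three blocks consequently approximate the endpoint to any accuracy. At $s=1$, the worst-case number of blocks grows polynomially with the inverse accuracy under fine execution, whatever the order of the calls. The obstruction also excludes exact generation by finitely many Lipschitz fields with arbitrary integrable gates.

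Earlier exact representations treat infinitely smooth maps and use several target-dependent fields (Agrachev & Caponigro, 2009; Rouhvarzi & Kratsios, 2025). The closest earlier obstructions concern one autonomous field (Palis, 1974; De Nitti & Fernández-Real, 2024). The construction here works just above $C^1$, and the obstruction allows unlimited switching. Appendix C gives the comparison and credits the tools.

## 2 A common model for conditioning and reuse

Let $Q=[-1,1]^d$ and let $\nu$ be the uniform probability on $Q$. A field $g:\mathbb R^d\to\mathbb R^d$ has *budget* $K$ if $\|g\|_\infty\le K$ and $\mathrm{Lip}(g)\le K$.

**Teachers.** The class $\mathcal F_{d,1}$ consists of fields $f_t$, $0\le t\le1$, supported in $Q$, of budget one, with $\|f_t-f_u\|_\infty\le|t-u|$. For $1<s\le2$, the class $\mathcal F_{d,s}$ also requires
$$\|Df_t(x)-Df_t(y)\|\le|x-y|^{s-1}.$$
For $s\in\{1,2\}$ these are the classes of Anonymous (2027). The endpoint $\Phi^f_L$ is the map $x_0\mapsto x_L$ defined by $x_{j+1}=x_j+L^{-1}f_{j/L}(x_j)$.

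**Stacks.** A *$k$-block stack* with $M$ calls consists of fields $g_1,\dots,g_k$ and a schedule $c_0,\dots,c_{M-1}\in\{1,\dots,k\}$. Its output map $\Psi:x_0\mapsto x_M$ is given by
$$x_{t+1}=x_t+M^{-1}g_{c_t}(x_t). \tag{2}$$
The stack has budget $K$ if every block does. The schedule is the same for all inputs, and it may return to a block any number of times. An Euler evaluator whose time input has $b$ bits is a $2^b$-block stack.

**Two fidelity requirements.** Upper bounds use $\sup_Q|\Psi-\Phi|$. Lower bounds use the Wasserstein distance $W_1(\Psi_\#\nu,\Phi_\#\nu)$, which is no larger. They therefore apply to endpoint and all-prefix fidelity as well.

**Near-identity maps.** Let $\mathcal D_A(\delta)$ be the set of $C^1$ maps of $\mathbb R^d$ with $\|\Phi-\mathrm{id}\|_\infty\le\delta$, $\|D\Phi-I\|_\infty\le\delta$, and
$$\|D\Phi(x)-D\Phi(y)\|\le\Big(\log\frac1{|x-y|}\Big)^{-A}\qquad\text{for }0<|x-y|\le1/e. \tag{3}$$
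Up to a constant factor, every Hölder Jacobian satisfies (3) for every $A$.

## 3 One field on a fixed clock

With $\beta=0$, equation (1) is a reparametrized autonomous flow, and such flows produce few diffeomorphisms (Palis, 1974). A suitable shift changes this.

**Theorem 1 (Exact realization with fixed signals).** *For every $d\ge1$ there are $\delta_d>0$ and measurable $\alpha,\beta:[0,1]\to[-1,1]$ with the following property. Every $\Phi\in\mathcal D_{33}(\delta_d)$ is the time-one map of (1), on all of $\mathbb R^d$, for some $C^1$ field $v$ of budget one.*

On the input cube, the teacher need not be near the identity.

**Corollary 1 (Three blocks above Lipschitz regularity).** *Fix $d\ge1$ and $1<s\le2$. There are constants $K,C$, bounded signals $\alpha,\beta$, and a three-letter schedule for each $M\ge1$, all depending only on $(d,s)$, such that for every $f\in\mathcal F_{d,s}$ and $L\ge2$:*

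*(a) For some compactly supported $C^1$ field $v$ of budget $K$, the time-one map of (1) equals $\Phi^f_L$ on $Q$.*

*(b) Three blocks of budget $K$, independent of $M$, give $\sup_Q|\Psi-\Phi^f_L|\le C/M$ on these schedules.*

For $s=2$ a shortcut is available, because conjugating a translation by the target produces a Lipschitz field. For $s<2$ that field is in general only Hölder, and a different mechanism is needed.

**How one field stores many corrections.** The construction corrects its error at successively smaller wavelengths $h$. It stores each correction in the envelope $a$ of a wave $h\,a(x)\cos(x_1/h)$ and adds that wave to $v$. Moving the state back and forth while varying the gate applies a linear filter to $v$. The filter extracts this wave or its sine counterpart and suppresses the others. The Lie bracket of the two extracted fields is exactly $h\,a_1a$, which no longer oscillates and supplies the correction. The filters depend only on the wavelengths, so the signals do not depend on the target. Appendix A gives the proof.

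## 4 Can a Lipschitz layer be subdivided with few blocks?

At $s=1$ the stack may choose its blocks, its schedule and its transport map after seeing the teacher. It still cannot reuse its blocks heavily without an error floor.

**Theorem 2 (Obstruction for every schedule).** *Fix $d\ge1$ and $K\ge1$. There are $c,p>0$, depending only on $(d,K)$, such that for every $k\ge1$ some $f\in\mathcal F_{d,1}$ has the following property. Its endpoint $\Phi$ is the same for every $L$, and every $k$-block stack of budget $K$ with $M\ge k/c$ calls satisfies*
$$W_1(\Psi_\#\nu,\Phi_\#\nu)\ge c\,k^{-p}. \tag{4}$$
*Conversely, for every $f\in\mathcal F_{d,1}$, $L\ge2$ and $M\ge k$, some $k$-block stack of budget two satisfies $\sup_Q|\Psi-\Phi^f_L|\le C/k$, with $C$ absolute.*

The hard teacher has straight trajectories, so one residual layer computes it exactly. Some lower bound on $M$ is therefore necessary in (4). Taking $k=\lfloor cM\rfloor$ shows that exact subdivision into $M$ stable updates requires at least $cM$ different blocks in the worst case.

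The teacher in Theorem 2 depends on $k$ and $K$. A single map defeats all finite families.

**Corollary 2 (No finite set of gates suffices).** *For every $d\ge1$ and $\delta>0$ there is a diffeomorphism $\Phi\in\mathcal D_{1/20}(\delta)$, equal to the identity outside $Q$, with the following property. For any $k$, any Lipschitz fields $v_1,\dots,v_k$ and any $\alpha_1,\dots,\alpha_k\in L^1[0,1]$, the time-one map $\Psi$ of*
$$\dot x=\sum_{i=1}^k\alpha_i(t)v_i(x)$$
*satisfies $\Psi_\#\nu\ne\Phi_\#\nu$.*

**Where the obstruction comes from.** The teacher density carries a random sign pattern of amplitude about $J^{-1/2}$ at each of $J$ separated scales. Consider two calls of the same block, viewed at one scale. If the state has moved far between them, the block would have to match two unrelated parts of the pattern. If the state has returned, the intervening calls form a loop with almost no net effect. Intermediate displacements occur at only a small fraction of the scales. After loops are erased, a heavily reused block thus correlates poorly with the pattern. Appendix B makes this precise for nonlinear compositions.

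## 5 What the threshold tells us about conditioning

Fix $d$, $s$ and a sufficiently large budget, and require endpoint accuracy $\varepsilon$ for all sufficiently large $M$. The worst-case requirements are as follows.

| Teacher class | Distinct blocks | Bits in the time input |
|---|---|---|
| $1<s\le2$ | at most $3$ | at most $2$ |
| $s=1$ | between $c\,\varepsilon^{-1/p}$ and $C\varepsilon^{-1}$ | $\Theta(\log(1/\varepsilon))$ |

Above Lipschitz regularity, all target-dependent information can be placed in one time-independent field. At Lipschitz regularity, fine execution requires a growing supply of rules, however large each rule is.

The results have limits. The three-block stack preserves the endpoint and does not follow the teacher's intermediate states. The constants are large, and the two powers of $k$ in Theorem 2 do not match. The critical exponent in (3) lies between $1/20$ and $33$, and its value remains open.

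## A PROOF OF THE REALIZATION THEOREM

Unmarked norms are supremum norms. Fix a smooth even probability density $\phi$ supported in the unit ball. In both appendices, $w^\mu$ denotes the convolution of $w$ with $\mu^{-d}\phi(\cdot/\mu)$.

In A.1–A.4, constants depend only on $d$. In particular they do not depend on the starting index $n_0$, which is chosen last.

### A.1 STROKES AND THE INDUCTIVE STATEMENT

The functions $\sigma^q$, $\sigma^q\cos\sigma$ and $\sigma^q\sin\sigma$, for $0\le q<30$, are linearly independent on $(-1,1)$. Hence there are real $\psi_1,\psi_2\in C_c^\infty(-1,1)$ such that, for $0\le q<30$,
$$\int\psi_1\sigma^q=\int\psi_2\sigma^q=0,\qquad \int\psi_1\sigma^qe^{i\sigma}=\mathbf 1_{q=0},\qquad\int\psi_2\sigma^qe^{i\sigma}=-i\,\mathbf 1_{q=0}. \tag{5}$$

A *translation* uses $\alpha=0$ and $\beta=\pm1$. A *stroke* of width $h$, gain $\eta\le1$ and filter $\psi\in\{\psi_1,\psi_2\}$ lasts $4h$ and has three parts:

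1. A translation by $-he_1$.
2. A *sweep*, with $\beta=1$ and $\alpha=\eta\psi(t/h)$ for local time $t\in[-h,h]$.
3. Another translation by $-he_1$.

Reversing time and negating both signals inverts the map of any control segment.

Put $h_n=(n!)^{-2}$ and $\delta_d=n_0^{-30}h_{n_0}$, where $n_0$ is large and $\sum_{n>n_0}n^{-3/2}\le1$. Step $n>n_0$ constructs a smooth field $v_n$ and appends a control segment. Let $V_n=\sum_{n_0<i\le n}v_i$. Let $\Psi_n$ be the map obtained from (1) with field $V_n$ and all segments through step $n$. We maintain three properties.

(i) $\|D^qv_n\|\le n^{-3/2}h_n^{1-q}$ for $0\le q\le30$.

(ii) Segment $n$ is independent of $\Phi$, lasts at most $n^{-3/2}$, and has $|\alpha|\le1/2$. It consists of translations, strokes of width $h_n$, and reversed strokes of that width.

(iii) $\|\Psi_n-\Phi\|\le n^{-30}h_n$.

Initially $V_{n_0}=0$ and $\Psi_{n_0}=\mathrm{id}$, so (iii) holds. The total duration never exceeds one, and (i) gives
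$$\|V_n\|\le1,\qquad\|D^qV_n\|\le h_n^{1-q}\quad(1\le q\le30). \tag{6}$$

### A.2 WRITING A CORRECTION

Assume the properties through step $n-1$. Write $h=h_n$ and $\ell=h_{n-1}=n^2h$. Since $\phi$ is even and $\log(1/\ell)\ge n$, condition (3) gives
$$\|\Phi^\ell-\Phi\|\le n^{-33}\ell=n^{-31}h. \tag{7}$$
Define
$$u=\Phi^\ell\circ\Psi_{n-1}^{-1}-\mathrm{id},\qquad\delta=2(n-1)^{-30}\ell,\qquad\tau=\sqrt{\delta/h}.$$
Then $\|u\|\le\delta\le Cn^{-28}h$ and $\tau\le Cn^{-14}$.

After space is rescaled by $\ell$, the derivatives of $V_{n-1}$ of orders $1$ to $30$ are bounded by one. The variational equations therefore give $\|D^q\Psi_{n-1}^{-1}\|\le C\ell^{1-q}$ for these orders. The same bounds hold for $\Phi^\ell$, so $\|D^{30}u\|\le C\ell^{-29}$. The interpolation inequality $\|D^qu\|\le C\|u\|^{1-q/30}\|D^{30}u\|^{q/30}$ now yields
$$\|D^qu\|\le C\delta\,(nh)^{-q}\qquad(0\le q\le30). \tag{8}$$

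With $u_1$ and $a_1$ denoting first components, set
$$a=\frac{2e_1+u/\delta}{\sqrt{2+u_1/\delta}},\qquad X=h\,a\cos(x_1/h),\qquad Y=h\,a\sin(x_1/h),\qquad v_n=n^{-2}X.$$
The denominator lies in $[1,\sqrt3]$. Thus, for $0\le q\le30$,
$$\|D^qa\|\le C(nh)^{-q},\qquad\|D^qX\|+\|D^qY\|\le Ch^{1-q}. \tag{9}$$
This proves (i) for large $n_0$. In the bracket of $X$ and $Y$ the terms containing $Da$ cancel, leaving
$$DY\,X-DX\,Y=h\,a_1a=h\,(2e_1+u/\delta). \tag{10}$$

### A.3 READING THE CORRECTION

Let $\mathcal K_jw(y)=\int\psi_j(\sigma)\,w(y+h\sigma e_1)\,d\sigma$. Taylor's formula with (5) and (6) gives
$$\|\mathcal K_jV_{n-1}\|\le Ch^{30}\ell^{-29}=Cn^{-58}h.$$
For $\mathcal K_jv_n$, expand only the envelope $a$ and use (5) and (9). Together these give
$$\|n^2\mathcal K_1V_n-X\|+\|n^2\mathcal K_2V_n-Y\|\le Cn^{-30}h. \tag{11}$$

Take $N=\lceil n^{12}\tau/h\rceil$ and $\eta=n^2\tau/(Nh)\le n^{-10}$. Let $F=\mathrm{id}+\xi$ be the map of $N$ strokes with field $V_n$, width $h$, gain $\eta$ and filter $\psi_1$. Define $G=\mathrm{id}+\zeta$ in the same way with $\psi_2$.

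During a sweep, $y=x-te_1$ solves $\dot y=\eta\psi(t/h)V_n(y+te_1)$. By (6) and (11), one stroke of $F$ maps $y$ to
$$y+\eta h\,\mathcal K_1V_n(y)+O(\eta^2h^2)=y+\frac\tau N\big(X(y)+O(n^{-8}h)\big).$$
All $N$ iterates stay within $C\tau h$ of the initial point. Since $X$ is $C$-Lipschitz, it follows that $\|\xi-\tau X\|\le Cn^{-8}\tau h$.

Over these strokes $\int|\alpha|\le Cn^2\tau$, so the second variational equation gives $\|D^2\xi\|\le Cn^2\tau/h$. Interpolating between orders zero and two, we obtain
$$\|\xi-\tau X\|\le Cn^{-8}\tau h,\qquad\|D\xi-\tau DX\|\le Cn^{-3}\tau,\qquad\|D^2\xi\|\le Cn^2\tau/h. \tag{12}$$
The same estimates hold for $\zeta$ and $Y$.

Segment $n$ runs $F^{-1},G^{-1},F,G$ in this order and then translates by $-2\delta e_1$. Its duration is $16Nh+2\delta\le Cn^{-2}$, and its parameters depend only on $n$. Hence (ii) holds.

Let $W$ be the map of this segment. Given $x$, put $z=G^{-1}F^{-1}(x)$, so that $|z-x|\le C\tau h$. By (12) and then (10),
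$$\begin{aligned}
G(F(z))-F(G(z))&=\big[\zeta(z+\xi(z))-\zeta(z)\big]-\big[\xi(z+\zeta(z))-\xi(z)\big]\\
&=\tau^2(DY\,X-DX\,Y)(z)+O\big(n^{-3}\tau^2h+n^2\tau^3h\big)\\
&=2\delta e_1+u(z)+O(n^{-3}\delta).
\end{aligned}$$
Here $F(G(z))=x$, and (8) gives $|u(z)-u(x)|\le C\tau\delta$. Therefore
$$\|W-(\mathrm{id}+u)\|\le Cn^{-3}\delta\le Cn^{-31}h. \tag{13}$$

### A.4 THE EFFECT ON EARLIER SEGMENTS

The new field $v_n$ is also present during all earlier segments. Let $x(t)$ be a trajectory of those segments under $V_{n-1}$. By Gronwall's inequality, replacing $V_{n-1}$ by $V_n$ changes its endpoint by at most $e\sup_t|I(t)|$, where
$$I(t)=\int_0^t\alpha\,v_n(x)=n^{-2}h\,\mathrm{Re}\int_0^tb_0\,e^{ix_1/h},\qquad b_0=\alpha\,a(x).$$

Only sweeps contribute. An earlier sweep has width at least $\ell$, and on it $|\dot x_1|\ge1/2$. Differentiating the equation gives $|\alpha^{(q)}|+|x^{(q+1)}|\le C\ell^{-q}$ for $0\le q\le30$. With (9), this gives $|b_0^{(q)}|\le C(nh)^{-q}$.

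Define $b_{q+1}=(ihb_q/\dot x_1)'$. Then $|b_q|\le Cn^{-q}$ for $q\le30$, and
$$\int b_q\,e^{ix_1/h}=\Big[\frac{hb_q}{i\dot x_1}e^{ix_1/h}\Big]+\int b_{q+1}\,e^{ix_1/h}.$$
Apply this identity thirty times. The boundary terms vanish on completed sweeps, because the filters have compact support. At most one sweep is incomplete, and its boundary terms are $O(h)$. The total duration is at most one, so
$$\sup_t|I(t)|\le Cn^{-2}h\,(n^{-30}+h)\le Cn^{-32}h. \tag{14}$$

The map $W$ is $e$-Lipschitz, and $(\mathrm{id}+u)\circ\Psi_{n-1}=\Phi^\ell$. Equations (7), (13) and (14) thus give $\|\Psi_n-\Phi\|\le Cn^{-31}h$. This proves (iii) for large $n_0$.

By (i), $v=\sum_nv_n$ converges in $C^1$ and has budget one. Concatenate all segments and extend the signals by zero to time one. By Gronwall's inequality, the time-one map is $\lim_n\Psi_n=\Phi$. This proves Theorem 1. □

### A.5 FROM SIGNALS TO THREE BLOCKS

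The following lemma is the sum-up rounding of Sager et al. (2012).

**Lemma 1 (Rounding a mixture).** *Let $g_1,\dots,g_k$ have budget $K$, and let $\pi(t)$ be a measurable probability vector. For each $M$ there is a schedule, depending only on $\pi$ and $M$, whose output is uniformly within $C_{k,K}/M$ of the time-one map of $\dot x=\sum_c\pi_c(t)g_c(x)$.*

*Proof.* Let $\bar\pi_{c,t}$ be the average of $\pi_c$ on $[t/M,(t+1)/M]$, and put
$$R_c(n)=\sum_{t<n}(\bar\pi_{c,t}-\mathbf 1_{c_t=c}).$$
Choose $c_t$ to maximize $R_c(t)+\bar\pi_{c,t}$. These numbers sum to one, so their maximum is positive. Inductively $R_c>-1$ and $\sum_cR_c=0$, whence $|R_c|\le k$.

Let $z_t$ be the exact solution at time $t/M$. Then
$$z_n=z_0+\frac1M\sum_{t<n}\sum_c\bar\pi_{c,t}\,g_c(z_t)+O(1/M)=z_0+\frac1M\sum_{t<n}g_{c_t}(z_t)+O(1/M).$$
The second equality is summation by parts, using $|g_c(z_{t+1})-g_c(z_t)|\le K^2/M$. Discrete Gronwall completes the proof. □

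*Proof of Corollary 1.* Interpolate the teacher's prefix maps linearly in time to obtain $P_t$, with $P_0=\mathrm{id}$ and $P_1=\Phi^f_L$. Each $P_t$ is a composition of maps $\mathrm{id}+\tau f_{j/L}$, where each $\tau\le1/2$ and the values of $\tau$ sum to at most one. It is therefore a diffeomorphism equal to the identity outside $Q$. By the chain rule, the Jacobians of $P_t^{\pm1}$ have uniformly bounded $C^{0,s-1}$ norms.

For $1\le i\le q$, let $\Phi_i=P_{i/q}\circ P_{(i-1)/q}^{-1}$. These maps preserve $Q$ and satisfy $\|\Phi_i-\mathrm{id}\|\le1/q$. By interpolation, $\Phi_i-\mathrm{id}$ tends to zero in $C^{1,(s-1)/2}$ as $q\to\infty$, uniformly in $i,f,L$. Fix $q=q(d,s)$ so that every $\Phi_i$ lies in $\mathcal D_{33}(\delta_d)$, and let $v^{(i)}$ be its field from Theorem 1.

Take a smooth cutoff $\chi$ equal to one on $[-3,3]^d$ and supported in $(-4,4)^d$. Put
$$v(x)=\sum_{i=1}^q(\chi v^{(i)})(x-8ie_1).$$
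Translate by $8e_1$ and run the signals of Theorem 1. Do this $q$ times, and then translate by $-8qe_1$. Each run moves states by at most two, so it sees only the intended field. The resulting map equals $\Phi^f_L$ on $Q$. Rescaling the total duration $b=17q$ to one proves (a), with $|\alpha|,|\beta|\le b$.

The square $[-b,b]^2$ lies in the triangle with vertices $(-b,-b)$, $(3b,-b)$ and $(-b,3b)$. Each vertex $(\alpha_c,\beta_c)$ defines a block $\alpha_cv+\beta_ce_1$. Lemma 1, applied to the barycentric coordinates of $(\alpha(t),\beta(t))$, proves (b). □

## B PROOF OF THE OBSTRUCTION

Constants $C,c$ depend only on $(d,K)$, and $C_d,c_d$ depend only on $d$. None depends on $k$, $M$ or the parameter $\theta$ below until $\theta$ is fixed in B.5.

### B.1 SCALES AND A TEST SEMINORM

Let $\theta$ be the reciprocal of an integer, small in terms of $(d,K)$. Put
$$m=\theta^{-5},\qquad J=\theta^{-16},\qquad r=kJ,\qquad\Lambda_j=r^{-2j},\qquad\lambda_j=\Lambda_j/m,\qquad\mu_j=\Lambda_j/r.$$
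For $1\le j\le J$, divide $U=[0,1]^d$ into a family $\mathcal B_j$ of *windows* of side $\Lambda_j$. Divide each window into *cells* of side $\lambda_j$. The level-$j$ cell with lower corner $z$ carries a sign $\epsilon_{j,z}$, to be chosen in Lemma 3.

Fix a nonzero $b\in C_c^\infty((0,1)^d)$. For $B\in\mathcal B_j$, summing over its cells, define
$$b_B(x)=\sum_z\epsilon_{j,z}\,\lambda_j\,b\big((x-z)/\lambda_j\big),\qquad\sigma_B=\partial_1b_B.$$
The function $\sigma_B$ is supported in $B$, is bounded by $C_d$, is $C_d/\lambda_j$-Lipschitz, and has mean zero on each cell. Our test seminorm is
$$\mathcal N(q)=\sum_{j=1}^J\sum_{B\in\mathcal B_j}\Big|\int q\,\sigma_B\Big|.$$

### B.2 A TEACHER THAT CORRELATES WITH EVERY SCALE

**Lemma 2.** *For any signs there is $u\in C_c^\infty((0,1)^d)$ with $\|\nabla u\|\le1/4$, $\|D^2u\|\le C_d/\lambda_J$, and $\mathcal N(1+\partial_1u)\ge c_d\sqrt J$.*

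*Proof.* Let $G_j$ be a sum of $\partial_ib_B$ over any set of level-$j$ windows. For $j<l$, the function $G_l$ has mean zero on level-$l$ cells, and $G_j$ is $C_d/\lambda_j$-Lipschitz. Hence
$$\sum_{j<l}\Big|\int G_jG_l\Big|\le C_d\sum_{j<l}r^{-2(l-j)}\le C_d/J. \tag{15}$$

Set $u_0=0$. Call $B\in\mathcal B_j$ *live* if $\sup_B|\nabla u_{j-1}|\le1/8$, and put
$$u_j=u_{j-1}+\gamma J^{-1/2}\sum_{B\in\mathcal B_j\text{ live}}b_B,$$
where $\gamma=\gamma(d)$ is small. Inductively $\|\nabla u_j\|\le1/4$. Also $\|D^2u_j\|\le C_d/\lambda_j$.

On a level-$j$ window, $\nabla u_{j-1}$ oscillates by at most $C_dm/r^2\le1/16$. Thus $|\nabla u_{j-1}|\ge1/16$ throughout every window that is not live. By (15), $\|\nabla u_{j-1}\|_2^2\le C_d\gamma^2$. For small $\gamma$, the live windows therefore fill at least half of $U$ at every level.

Take $u=u_J$. Using (15) again,
$$\mathcal N(1+\partial_1u)\ge\int\partial_1u\sum_{B\text{ live}}\sigma_B=\gamma J^{-1/2}\Big\|\sum_{B\text{ live}}\sigma_B\Big\|_2^2\ge c_d\sqrt J.\qquad\square$$

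### B.3 PATTERNS THAT DO NOT MATCH THEIR DISPLACED COPIES

Let $\mathcal P$ be the set of homeomorphisms $P$ of $\mathbb R^d$ with $\|P-\mathrm{id}\|\le K$ and $\mathrm{Lip}(P^{\pm1})\le e^{2K}$. Fix a cube $\Omega$ with integer vertices that contains the $K$-neighborhood of $U$. Measure the distance of $P$ from piecewise affine maps by
$$\rho_j(P)^2=\Lambda_j^{-2}\sum_E\min_{A\text{ affine}}\int_E|P-A|^2,$$
where $E$ ranges over the grid cubes of side $\Lambda_j$ in $\Omega$.

We use two standard square-function estimates. For $P\in\mathcal P$ and bounded $w$,
$$\sum_j\rho_j(P)^2\le C,\qquad\sum_j\|w^{\mu_j}-w^{\mu_{j-1}}\|_{L^2(\Omega)}^2\le C\|w\|^2. \tag{16}$$
To verify them, cut off $P$ and $w$ outside the unit neighborhood of $\Omega$. Poincaré's inequality gives
$$\rho_j(P)\le\Lambda_j^{-1}\|P-P^{\Lambda_j}\|_2+C\Lambda_j\|D^2P^{\Lambda_j}\|_2.$$
The squared Fourier multipliers on the right are at most $C|\xi|^2\min\{|\Lambda_j\xi|^2,|\Lambda_j\xi|^{-2}\}$. They sum to at most $C|\xi|^2$, and Plancherel's theorem gives the first estimate. The second follows in the same way from
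$$\sum_j|\hat\phi(\mu_j\xi)-\hat\phi(\mu_{j-1}\xi)|\le\int_0^\infty|\xi\cdot\nabla\hat\phi(t\xi)|\,dt\le C.$$

**Lemma 3.** *The signs can be chosen so that the following holds at every level $j$. If $P,P'\in\mathcal P$ satisfy $\rho_j(P),\rho_j(P')\le\theta^7$, and $a,a'\in\{-1,0,1\}^{\mathcal B_j}$, then*
$$\Big|\sum_{B\ne B'}a_Ba'_{B'}\int(\sigma_B\circ P)(\sigma_{B'}\circ P')\Big|\le C\theta^2. \tag{17}$$

*Proof.* Fix $j$ and omit it from the scales. We first cover the admissible maps by a small net.

List the grid cubes of $\Omega$ so that consecutive cubes are adjacent. Record the value of $P$ at each center, rounded to $\Lambda\mathbb Z^d$. There are at most $C\Lambda^{-d}$ choices for the first value and $C$ for each later value. On each cube, the $L^2$ projection of $P$ onto affine maps stays within $C\Lambda$ of the recorded value. Record this projection to uniform accuracy $\theta^7\Lambda$.

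There are at most $\exp(C\Lambda^{-d}\log(1/\theta))$ records. Two admissible maps with the same record are within $C\theta^7\Lambda$ in $L^2(\Omega)$. Choose one admissible representative for each record that occurs.

The kernel $\sum_{B\ne B'}a_Ba'_{B'}\sigma_B(x)\sigma_{B'}(x')$ is $C/\lambda$-Lipschitz, since its terms have disjoint supports. The integrand in (17) is supported in $\Omega$. Replacing $P,P'$ by their representatives therefore changes the sum by at most $C\theta^7m=C\theta^2$.

Now choose independent uniform signs. For fixed representatives and fixed $a,a'$, the sum has mean zero because $B\ne B'$. Flipping one of the $\lambda^{-d}$ signs changes it by at most $C\lambda^d$. By McDiarmid (1989), a function of $n$ independent variables with differences at most $D$ deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nD^2)}$. The sum thus exceeds $\theta^2$ in absolute value with probability at most
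$$2\exp(-c\theta^4\lambda^{-d})\le2\exp(-c\Lambda^{-d}/\theta).$$
For small $\theta$, the union bound over representatives and coefficients is less than one. □

### B.4 ERASING LOOPS FROM THE SCHEDULE

Fix the signs of Lemma 3, and take $\theta^{-2}\ge2K$.

**Proposition 1.** *Every $k$-block stack of budget $K$ with $M\ge k\theta^{-2}$ calls satisfies*
$$\mathcal N(\det D\Psi^{-1})\le C\theta\sqrt J.$$

*Proof.* Let $S_c=(\mathrm{id}+g_c/M)^{-1}$, so that $\mathrm{Lip}(S_c-\mathrm{id})\le2K/M$. Index the schedule in reverse order, and define
$$\Theta_0=\mathrm{id},\qquad\Theta_{t+1}=S_{c_t}\circ\Theta_t,\qquad P_t=\Theta_t^{-1},\qquad q_t=\det D\Theta_t,\qquad w_c=\det DS_c-1.$$
Then $\Theta_M=\Psi^{-1}$, $P_t\in\mathcal P$, and $\|w_c\|\le C/M$. Almost everywhere, $0<q_t\le C$ and $q_{t+1}-q_t=(w_{c_t}\circ\Theta_t)q_t$. Changing variables gives
$$\int\sigma_B\,q_t=\int\sigma_B\circ P_t,\qquad\int\sigma_B\,(q_{t+1}-q_t)=\int w_{c_t}\,(\sigma_B\circ P_t). \tag{18}$$
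Let $n_c$ be the number of calls of block $c$.

**Classifying pairs of calls.** For $t<t'$, the function $\Delta=|\Theta_{t'}-\Theta_t|$ has Lipschitz constant at most $C(t'-t)/M$. On a window $B\in\mathcal B_j$, call the pair:

- *apart* if $\Theta_t(B)\cap\Theta_{t'}(B)=\emptyset$;
- *close* if $\Delta\le\mu_j$ outside a subset of $B$ of measure at most $\theta^{14}|B|$;
- *undecided* if it is neither.

If the pair is not apart, then $\Delta\le C\Lambda_j\le\mu_{j-1}$ throughout $B$. An undecided window therefore has $\mu_j<\Delta\le\mu_{j-1}$ on more than a fraction $\theta^{14}$ of its volume. These ranges are disjoint for different $j$. For each fixed pair it follows that
$$\sum_j\sum_{B\in\mathcal B_j\text{ undecided}}|B|\le\theta^{-14}=\theta^2J. \tag{19}$$

For a close pair, $\int_B\Delta\le|B|\big(\mu_j+C\theta^{14}\Lambda_j(t'-t)/M\big)$. At the points $y=\Theta_t(x)$ and $y=\Theta_{t'}(x)$ we have $|P_t(y)-P_{t'}(y)|\le C\Delta(x)$. The first identity in (18) then gives
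$$\Big|\int\sigma_B\,(q_{t'}-q_t)\Big|\le\frac C{\lambda_j}\int_B\Delta\le C|B|\Big(\frac mr+\theta^9\,\frac{t'-t}M\Big). \tag{20}$$

**Erasure.** Fix $n\le M$ and a window $B$. Start at $t=0$ and repeat the following while $t<n$. Consider the indices $t'\in(t,n)$ that use block $c_t$ and are close to $t$ on $B$. If there are more than $\theta^2n_{c_t}$ of them, jump to the last one and *erase* $[t,t')$. Otherwise *keep* $t$ and move to $t+1$.

An erased interval that starts with block $c$ contains more than $\theta^2n_c$ calls of that block. The erased intervals are disjoint, so there are at most $k\theta^{-2}$ of them. By (20), their total contribution is at most
$$C|B|\,(k\theta^{-2}m/r+\theta^9)\le C\theta^9|B|.$$

Let $a_B$ be the sign of $\int\sigma_Bq_n$. Let $\psi_{j,t}$ be the sum of $a_B\sigma_B$ over the windows $B\in\mathcal B_j$ on which $t$ is kept. Telescope from $\int\sigma_Bq_0=0$ and use $\theta^9J=\theta\sqrt J$ to obtain
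$$\mathcal N(q_n)\le C\theta\sqrt J+\sum_j\sum_{t<n}\int w_{c_t}\,(\psi_{j,t}\circ P_t). \tag{21}$$
At level $j$, split each $w=w_c$ into three parts:
$$w=(w-w^{\mu_j})+w^{\mu_{j-1}}+(w^{\mu_j}-w^{\mu_{j-1}}).$$

**The fine part.** Move the convolution onto $\psi_{j,t}\circ P_t$, which is $C/\lambda_j$-Lipschitz and supported in $\Omega$. Each term is at most $Cm/(rM)$. The total is at most $CJm/r\le C\theta\sqrt J$.

**The coarse part.** After changing variables, each term is $\int(w^{\mu_{j-1}}\circ\Theta_t)\,\psi_{j,t}\,q_t$. The first factor is bounded by $C/M$ and oscillates by at most $C/(rM)$ on each window. Since $J\le r$, the total is at most
$$\frac CM\sum_{t<n}\big(\mathcal N(q_t)+1\big).$$

**The middle part.** Group the calls by block, writing $Z_{c,j}=\sum_{t<n,\ c_t=c}\psi_{j,t}\circ P_t$. We claim that
$$\sum_j\|Z_{c,j}\|_2^2\le CJ\,(n_c+\theta^2n_c^2). \tag{22}$$
Expand the squares. Equal times contribute at most $CJn_c$. For $t<t'$, separate the products by their windows $B,B'$.

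- The terms with $B\ne B'$ sum to at most $C\theta^2$ whenever Lemma 3 applies, and to at most $C$ otherwise. By (16), the lemma fails to apply at no more than $C\theta^{-14}=C\theta^2J$ levels. Each pair thus contributes at most $C\theta^2J$.
- A term with $B=B'$ vanishes if the pair is apart, and is otherwise at most $C|B|$. By (19), undecided windows contribute at most $C\theta^2J$ per pair.
- A term with $B=B'$ for a close pair is present only if $t$ was kept on $B$. For each such $t$ and $B$ there are at most $\theta^2n_c$ choices of $t'$. These terms contribute at most $C\theta^2Jn_c^2$ in total.

This proves (22). By Cauchy–Schwarz and (16), the middle parts contribute at most
$$\frac{C\sqrt J}M\sum_c\big(\sqrt{n_c}+\theta n_c\big)\le C\sqrt J\,\big(\sqrt{k/M}+\theta\big)\le C\theta\sqrt J.$$

Substituting the three bounds in (21) gives, for every $n\le M$,
$$\mathcal N(q_n)\le C\theta\sqrt J+\frac CM\sum_{t<n}\mathcal N(q_t).$$
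Discrete Gronwall proves the proposition. □

### B.5 PROOF OF THEOREM 2

**The teacher.** Take $u$ from Lemma 2 and write $\Phi=(\mathrm{id}+ue_1)^{-1}=\mathrm{id}+\tilde u$. Then $\tilde u$ is supported in $U$, with $\|\tilde u\|\le1/4$ and $\mathrm{Lip}(\tilde u)\le1/3$. The field
$$f_t=\tilde u\circ(\mathrm{id}+t\tilde u)^{-1}$$
is $1/2$-Lipschitz in space and in time, so it belongs to $\mathcal F_{d,1}$. Its trajectories are $x+t\tilde u(x)$, and Euler's method follows them exactly for every $L$.

**The lower bound.** On $U$, the teacher's output density is $2^{-d}(1+\partial_1u)$. The stack's output density is $2^{-d}\mathbf 1_{\Psi(Q)}\det D\Psi^{-1}$. The indicator is constant on every window that misses $\Psi(\partial Q)$, and the remaining level-$j$ windows have total volume at most $C\Lambda_j$. Proposition 1 therefore gives
$$\mathcal N\big(\mathbf 1_{\Psi(Q)}\det D\Psi^{-1}\big)\le C\theta\sqrt J+C.$$

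Every signed sum of the functions $\sigma_B$ is $C/\lambda_J$-Lipschitz. Comparing with Lemma 2, we obtain
$$c_d\sqrt J-C\theta\sqrt J-C\le C\lambda_J^{-1}\,W_1(\Psi_\#\nu,\Phi_\#\nu).$$
Fix $\theta=\theta(d,K)$ so small that the left side is at least one. Since $\lambda_J=m^{-1}(kJ)^{-2J}$, this proves (4) with $p=2J$.

**The upper bound.** For $L\ge2$, the linearly interpolated teacher is the flow of the field equal to $f_{j/L}\circ(\mathrm{id}+\tau f_{j/L})^{-1}$ at time $j/L+\tau$, for $0\le\tau<1/L$. This field has budget two.

Divide the calls into $k$ consecutive groups, each of duration $T\le2/k$. On each group, use the time average $g$ of this field as the block. Both the teacher transport and the Euler calls send $x$ to $x+Tg(x)+O(T^2)$. Summing the errors with Gronwall's inequality gives $C/k$. □

### B.6 PROOF OF COROLLARY 2

**The map.** Choose cubes $z_n+2^{-n}U\subset Q$, $n\ge1$, with disjoint interiors. For each $n$, apply B.1–B.4 with $k=n$ and $K=4^n$. Let $C_n$ be the constant in Proposition 1, and let $u_n$ be the function from Lemma 2. Put $\ell_n=2^{-n}\lambda_J$. Choose $\theta_n$ so small that
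$$C_n\theta_n^{1/10}\le1/n,\qquad\theta_n^{1/20}\le2^{-n},\qquad\log(1/\ell_n)\le\theta_n^{-17}.$$
The last condition can be met because $\log(1/\lambda_J)=O(\theta_n^{-16}\log(n/\theta_n))$. For a small $\kappa>0$, define
$$u(x)=\kappa\sum_n\theta_n^{9/10}\,2^{-n}u_n\big(2^n(x-z_n)\big),\qquad\Phi=(\mathrm{id}+ue_1)^{-1}.$$

The series converges in $C^1$. Over a distance $t\le1/e$, the gradient of its $n$th term changes by at most
$$C_d\kappa\,\theta_n^{9/10}\min\{1,t/\ell_n\}\le C_d\kappa\,\theta_n^{1/20}(\log1/t)^{-1/20}.$$
Here we used that $t(\log1/t)^{1/20}$ increases on $(0,1/e]$. These bounds are summable, and inversion changes the modulus by a constant factor. Hence $\Phi\in\mathcal D_{1/20}(\delta)$ for small $\kappa$.

**The contradiction.** Suppose that a finite gated system has $\Psi_\#\nu=\Phi_\#\nu$. Cut off its fields outside the bounded set swept out from $Q$. Reparametrize time in proportion to $\int(1+\sum_i|\alpha_i|)$. The velocity is now a convex combination of finitely many bounded Lipschitz fields, and $\Psi$ is unchanged on $Q$. By Lemma 1, $\Psi$ is a uniform limit of stacks with a fixed number of blocks and a fixed budget, as $M\to\infty$.

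Equality of the two laws gives $\det D\Psi^{-1}=1+\partial_1u$ almost everywhere on $Q$. Conjugate by $x\mapsto2^n(x-z_n)$. This preserves Lipschitz constants and multiplies speeds by $2^n$. For large $n$, the conjugated stacks have at most $n$ blocks and budget $4^n$.

The first identity in (18) shows that the bound in Proposition 1 passes to their uniform limit. Together with Lemma 2, it gives
$$\kappa\,\theta_n^{9/10}c_d\sqrt J\le C_n\theta_n\sqrt J.$$
Thus $\kappa c_d\le1/n$ for all large $n$, which is impossible. □

## C RELATED WORK AND POSITIONING

The teacher classes, the unchanged state space and the distinction between stored information and execution come from Anonymous (2027). That paper counts bits and calls. The resource counted here is the number of distinct fields, and the proofs do not use its theorems.

**Exact and approximate generation.** Agrachev & Caponigro (2009) represent smooth diffeomorphisms isotopic to the identity using bracket-generating fields with state-dependent multipliers. Rouhvarzi & Kratsios (2025) bound the number of autonomous factors of a smooth, compactly supported diffeomorphism in the identity component. Finitely many fixed fields with target-dependent controls give interpolation of finite sets (Cuchiero et al., 2020) and approximation of maps (Agrachev & Sarychev, 2022). Theorem 1 exchanges these roles: the controls are fixed, one field varies, and the result is exact at a uniform budget. Zhang et al. (2023) obtain approximation by iterating one ReLU block, using additional coordinates and no stability budget of the kind imposed in (2).

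**Obstructions.** Limitations of a single autonomous flow appear in Palis (1974) and Liu et al. (2026). De Nitti & Fernández-Real (2024) give continuous densities on the line whose autonomous transport field must be irregular. Corollary 2 allows any finite number of fields and arbitrary integrable controls, in every dimension. Burago & Kleiner (1998) and McMullen (1998) use multiscale patterns to construct densities that are not Jacobians of any bi-Lipschitz map. The density in Corollary 2 is the Jacobian of a near-identity $C^1$ map, so its obstruction comes from the reuse of fields.

**Tools.** The iteration in Appendix A follows the method of oscillatory corrections introduced by Nash (1954). Producing Lie brackets by oscillating controls is classical (Sussmann & Liu, 1991). Storing a sequence of maps in finitely many generators has a precedent in Calegari & Freedman (2006), who use disjoint supports where we use wavelengths. The first estimate in (16) is the $L^2$ case of Dorronsoro (1985). The erasure in B.4 adapts the chronological loop erasure of Lawler (1980).
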